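# When the eigenvalue density of a partially random network determines its dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues of a nonnormal matrix do not determine the dynamics it generates. We show that they often do once part of the matrix is random. We consider the ensemble $A=M+LJR$ of Ahmadian, Fumarola and Miller, in which $M$, $L$, $R$ are deterministic, $L$ and $R$ are invertible, and $J$ has iid entries. Responses are averaged over input directions, with input applied through $L$ and read out through $R$. For complex Gaussian $J$ of any given finite size, the mean eigenvalue density carries exactly the same information as the singular values of $L^{-1}(z-M)R^{-1}$, $z\in\mathbb C$. It therefore determines the mean squared impulse response. For infinitely large networks built from finitely many types of modules, the limiting density determines the power spectrum and the squared impulse response, provided an explicit polynomial is irreducible. For every choice of modules this condition holds at all but finitely many strengths of disorder, and an example shows that it cannot be dropped. For normal $M$ and iid disorder of known strength, the limiting density determines the limiting spectrum of $M$. With no restriction on the structure, the limiting density does not determine the dynamics.

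## I. Introduction

The linearized dynamics of neural, biochemical and ecological networks are usually governed by nonnormal matrices. Their eigenvalues fix the asymptotic decay rates but say little about the response at finite times [2]. The zero matrix and a strong feedforward chain have the same eigenvalues, yet only the chain amplifies its input. Hidden feedforward structure of this kind arises in cortical models from the separation of excitation and inhibition [3].

Ahmadian, Fumarola and Miller [1] studied networks in which such structure coexists with disorder, through the ensemble $A=M+LJR$. Since eigenvalues do not specify nonnormal dynamics, they derived two sets of formulae, one for the eigenvalue density and one for the impulse response and power spectrum. The computation of the density from the structure has a long history, both for infinite matrices [4–9] and at finite size [10–12].

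Here we ask the opposite question. Disorder scatters the eigenvalues of $M$, and the pattern they form depends on how nonnormal $M$ is. *Does this pattern, observed at a single strength of disorder, determine the dynamics?*

The closest results we know concern pseudospectra. Greenbaum and Trefethen [13] observed that the Frobenius norm of the resolvent of $M$, known at every point, determines the Frobenius norm of every polynomial in $M$. Fortier Bourque and Ransford [14] studied what is determined by all the singular values of $z-M$; see also Refs. [15,16]. Reference [1] identifies the support of the density of $M+\sigma J$, under a regularity condition, with a Frobenius pseudospectrum of $M$. The supports for *all* $\sigma$ then determine the dynamics. A given network has only one $\sigma$, however, and its support may be just a disk. We know of no earlier work on recovering the dynamics from a single density.

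We show that the answer is always yes for the mean density at finite size, when the disorder is complex Gaussian. For infinite networks built from finitely many module types, it is yes apart from finitely many strengths of disorder for each structure. Both proofs rest on one observation. The logarithmic potential of the eigenvalues is a sum of algebraic and transcendental terms, and terms of different kinds cannot cancel. Each can therefore be read off separately. A third result, for normal $M$, uses a maximum principle instead.

Section II states the results and gives examples that mark their limits. Sections III and IV contain the proofs for finite and for large networks. The examples are calculated in Sec. V, and Sec. VI concludes. Two lemmas are proved in the appendices.

## II. Summary of results

Let $M$, $L$, $R$ be deterministic $N\times N$ matrices with $L$ and $R$ invertible. Let $J$ have iid entries of mean zero and variance $1/N$. As in Ref. [1], put

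$$
A=M+LJR,\qquad M_z=L^{-1}(z-M)R^{-1}. \tag{2.1}
$$

We write $\operatorname{tr}=N^{-1}\operatorname{Tr}$ and $\|B\|_F^2=\operatorname{tr}BB^\dagger$. Angle brackets denote averages, and a tilde marks the quantities of a second network. By *iid disorder of strength $\sigma$* we mean $L=\mathbf 1$ and $R=\sigma\mathbf 1$ with $\sigma>0$.

The dynamics we consider are

$$
\dot{\mathbf x}=(A-\gamma)\mathbf x+L\,\mathbf I(t),\qquad \mathbf y=R\,\mathbf x. \tag{2.2}
$$

Apply a unit impulse along a uniformly random direction, independent of $J$. The mean of $\|\mathbf y(t)\|^2$ is then $e^{-2\gamma t}\Gamma(t)$, where

$$
\Gamma(t)=\big\langle\|Re^{tA}L\|_F^2\big\rangle. \tag{2.3}
$$

For iid disorder, $e^{-2\gamma t}\Gamma/\sigma^2$ is the mean squared norm of the state, the usual measure of transient amplification. In general the factors $L$ and $R$ are needed. The substitution $(M,L,R)\to(SMS^{-1},SL,RS^{-1})$ preserves the eigenvalues and $\Gamma$, but changes $\|e^{tA}\|_F$.

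### A. Finite networks

Let $\rho_N$ be the ensemble average of the empirical eigenvalue density of $A$.

**Theorem 1.** *Let $J$ be a complex Ginibre matrix. For two networks of the same size $N$, the following are equivalent.*

*(a) $\rho_N=\tilde\rho_N$ on some nonempty open set.*

*(b) For every $z\in\mathbb C$, the matrices $M_z$ and $\tilde M_z$ have the same singular values, with multiplicities.*

*When these hold, $\Gamma(t)=\tilde\Gamma(t)$ for all $t$.*

No genericity is assumed. For iid disorder, letting $z\to\infty$ in (b) gives $\sigma=\tilde\sigma$. Condition (b) then says that $M$ and $\tilde M$ have "super-identical pseudospectra" in the sense of Ref. [14]. Such matrices are similar [15]. The mean density thus also determines the strength of the disorder and the Jordan form of $M$.

### B. Large networks

Now let $N\to\infty$, with $M$, $L$, $R$, $L^{-1}$ and $R^{-1}$ bounded in operator norm. Assume that the limit

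$$
\Lambda(z,u)=\lim_{N\to\infty}\operatorname{tr}\ln(M_zM_z^\dagger+u) \tag{2.4}
$$

exists for all $z\in\mathbb C$ and $u>0$. Values at $u=0$ are limits from above. Put

$$
F(z,u)=\partial_u\Lambda(z,u),\qquad K(z)=F(z,0).
$$

Where $K(z)>1$, let $g(z)^2$ be the positive solution of $F(z,g^2)=1$. Elsewhere put $g=0$. The eigenvalue density found in Ref. [1] is

$$
\rho=\frac1\pi\,\partial_z\partial_{\bar z}\varphi,\qquad
\varphi(z)=\Lambda(z,g^2)-g^2=\sup_{u>0}\,[\Lambda(z,u)-u]. \tag{2.5}
$$

The response formulae of Ref. [1], averaged over input directions, reduce to the function

$$
\mathcal P(z)=\frac{K(z)}{1-K(z)}. \tag{2.6}
$$

For a stable network, $\mathcal P(\gamma+i\omega)$ is the power spectrum. If $\mathcal P=\sum c_{jk}z^{-j-1}\bar z^{-k-1}$ near infinity, then $\Gamma(t)=\sum c_{jk}t^{j+k}/(j!\,k!)$. Recovering the dynamics therefore means recovering $K$.

We take Eqs. (2.4)–(2.6) as the definition of the large-$N$ model, and the next two theorems concern these functions. For rigorous convergence of the density under iid disorder see Refs. [6–9]. Its independence of the law of the entries of $J$ is proved, also for general $L$ and $R$, in Ref. [7].

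#### 1. Modular networks

Call a network *modular* if, in some orthonormal basis, $M$, $L$ and $R$ are block diagonal, with triples of blocks taken from a fixed finite list. The fraction of units in blocks of each type is assumed to have a positive limit. The blocks are otherwise arbitrary and may be nonnormal. The disorder couples all of them.

From now on, polynomials are polynomials in the independent variables $z,\bar z,u$ with complex coefficients, and *monic* means monic in $u$. We omit $\bar z$ from their arguments. Factoring $\det(M_zM_z^\dagger+u)$ for each type of module gives

$$
\Lambda=\sum_c f_c\ln P_c,\qquad f_c>0,\qquad \sum_c f_c\deg_uP_c=1, \tag{2.7}
$$

where the $P_c$ are distinct monic irreducible polynomials. Define

$$
\Pi=\prod_cP_c,\qquad d=\deg_u\Pi,\qquad Q=\Pi\,(1-F). \tag{2.8}
$$

Thus $Q$ is the monic polynomial obtained by clearing denominators in the equation for $g^2$. Call the network *regular* if $Q$ is irreducible.

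**Theorem 2.**

*(a) Two modular networks with the same $\rho$ have the same function $g$.*

*(b) For a regular modular network, $Q$ is the minimal polynomial of the algebraic function $g(z)^2$ on $\{g>0\}$, and*

$$
K(z)=1-\frac{Q(z,0)}{\kappa\,|q(z)|^2}. \tag{2.9}
$$

*Here $\kappa q(z)$ is the coefficient of $\bar z^{\,d}$ in $Q$, and $q$ has leading coefficient one. Hence two regular modular networks with the same $\rho$ have the same $K$, $\mathcal P$ and $\Gamma$.*

*(c) For every modular choice of $M$, $L$, $R$, the network $M+\sigma LJR$ is regular for all but finitely many $\sigma>0$.*

The reconstruction in (b) does not require knowing the number of module types, their sizes, their proportions or the strength of the disorder. Part (a) needs no regularity. For iid disorder, $g^2$ is proportional to the usual large-$N$ expression for the overlap of left and right eigenvectors [17]. In that sense the eigenvalues of every such modular network encode the nonorthogonality of its eigenvectors.

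Formulae of the shape (2.9) are familiar from quadrature domains [18]. When $Q(z,0)$ is itself irreducible, it can be read from the edge of the spectrum alone. This fails for many natural structures. For $M=0$, or for feedforward chains with diagonal $L$ and $R$, the edge is a circle and supplies a single number. Theorem 2 covers these cases by using the density inside the support.

#### 2. Normal mean connectivity

The next result needs no modular structure.

**Theorem 3.** *Consider two networks with iid disorder of the same strength and with the same $\rho$. If $\tilde M$ is normal, then $\tilde K(z)\le K(z)$ wherever $K(z)\le1$. If $M$ is also normal, then $M$ and $\tilde M$ have the same limiting eigenvalue distribution, and $K=\tilde K$.*

So among all structures that produce a given density at a given $\sigma$, a normal one, if it exists, has the smallest power spectrum.

### C. Some specific examples of $M$, $L$ and $R$

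Throughout the examples, $x=|z|^2$.

#### 1. Feedforward chains of length 2

Take iid disorder and a single module $\begin{pmatrix}0&w\\0&0\end{pmatrix}$ with $w\ne0$. This is the excitatory–inhibitory example of Refs. [1,3]. It is regular for every $\sigma$. For $\sigma=1$,

$$
Q=(u+x)^2+|w|^2u-(u+x)-\tfrac12|w|^2. \tag{2.10}
$$

Equation (2.9) gives $K=x^{-1}+\tfrac12|w|^2x^{-2}$, in agreement with the direct calculation in Ref. [1].

#### 2. Two modular networks with the same density and different dynamics

Let $R=\sigma\mathbf 1$, and take a single module with

$$
L=\operatorname{diag}(e_1,e_2,e_3)^{-1/2},\qquad
M=L\begin{pmatrix}0&\sqrt{b_1}&0\\0&0&\sqrt{b_2}\\0&0&0\end{pmatrix}. \tag{2.11}
$$

Compare the parameters $(e_1,e_2,e_3;b_1,b_2)=(14,27,64;1,2)$ and $(14,144,24;10,0)$. The first module is a chain of length 3. The second is a chain of length 2 together with an isolated unit. At $\sigma^2=36/13$, both networks have

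$$
\pi\rho=\frac{91}{18}+\frac{10}{3(1+5x)^2}\qquad(x<1/7), \tag{2.12}
$$

and $\rho=0$ outside this disk. Nevertheless,

$$
K-\tilde K=\frac{(7x-1)^2}{13104\,x^3}. \tag{2.13}
$$

Regularity therefore cannot be dropped from Theorem 2(b), and exceptional values do occur in Theorem 2(c).

#### 3. Many networks with the circular law

Let $M$ be normal, with eigenvalues uniformly distributed on the disk $|z|\le b$, and let the disorder be iid. Then $\rho$ is uniform on a disk of radius $r_0$, with

$$
r_0^2=\frac{b^2}{1-e^{-b^2/\sigma^2}},\qquad
K=-\frac{\sigma^2}{b^2}\ln\Big(1-\frac{b^2}{x}\Big)\quad(x\ge r_0^2). \tag{2.14}
$$

For fixed $r_0$, every $\sigma<r_0$ occurs. We have $\mathcal P/\sigma^2=x^{-1}+(\sigma^2+b^2/2)x^{-2}+\cdots$, and the second coefficient takes every value between $r_0^2/2$ and $r_0^2$. The two strengths in Theorem 3 must therefore be equal.

Now keep $\sigma$ fixed, and let $M$ be a frozen Ginibre matrix with spectral radius $(r_0^2-\sigma^2)^{1/2}$. The density is the same, but $\mathcal P/\sigma^2=1/(x-r_0^2)$. Thus the limiting density does not determine the dynamics for unrestricted $M$, even when $\sigma$ is known. A different nonnormal structure that yields the circular law was found by Aagaard and Haagerup [19].

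## III. Derivation of the result for finite networks

### A. The form of the potential

Define

$$
U(z)=\big\langle\ln|\det(M_z-J)|^2\big\rangle
=N\!\int\ln|z-\zeta|^2\rho_N(\zeta)\,d^2\zeta-\ln|\det RL|^2. \tag{3.1}
$$

As a function of $M_z$, this is the convolution of a Gaussian with the tempered function $\ln|\det|^2$. Hence $U$ is real analytic on $\mathbb C$, and so is $\rho_N=(\pi N)^{-1}\partial_z\partial_{\bar z}U$.

Let $a_i$ be the squared singular values of $\sqrt N M_z$, and $x_j$ those of $\sqrt N(M_z-J)$. We use the known law of a noncentral complex Wishart matrix [20]. For distinct $a_i$, the $x_j$ have joint density on $(0,\infty)^N$ proportional to

$$
\det\big[x_j^{\,k}\big]\,\det\big[e^{-x_j}I_0(2\sqrt{a_ix_j})\big],
$$

where $1\le i,j\le N$ and $0\le k\le N-1$. For a standard complex Gaussian $\xi$ and $p\ge0$, put

$$
\mu_p(a)=\big\langle|\sqrt a+\xi|^{2p}\big\rangle=\int_0^\infty x^pe^{-x-a}I_0(2\sqrt{ax})\,dx.
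$$

Andréief's identity gives

$$
\Big\langle\prod_jx_j^{\,p}\Big\rangle=\frac{\det V_p}{\det V_0},\qquad V_p=\big[\mu_{k+p}(a_i)\big]. \tag{3.2}
$$

By continuity, Eq. (3.2) also holds when some $a_i$ coincide. The $m$ rows belonging to a value of multiplicity $m$ are then replaced by their $a$-derivatives of orders $0,\dots,m-1$. From now on, $a_l>0$ runs over the distinct values and $m_l$ denotes their multiplicities.

We need the derivative of Eq. (3.2) at $p=0^+$. Averaging over the phase of $\xi$ gives

$$
\ell(a)\equiv\partial_p\mu_p(a)\big|_{p=0}=\big\langle\ln\max(a,|\xi|^2)\big\rangle,
\qquad \ell'(a)=\frac{1-e^{-a}}{a}. \tag{3.3}
$$

The power series of $I_0$ shows that $\partial_a\,a\,\partial_aI_0(2\sqrt{ax})=xI_0(2\sqrt{ax})$. Therefore $\mu_{p+1}=\mathcal D\mu_p$, where

$$
\mathcal D=a\,\partial_a^2+(2a+1)\,\partial_a+a+1.
$$

In particular, $\mu_k=\mathcal D^k1$ is a polynomial with leading term $a^k$. So $\det V_0$ is a confluent Vandermonde determinant and is nonzero. By Eq. (3.3),

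$$
\partial_p\mu_{k+p}\big|_{p=0}=\mathcal D^k\ell=\mu_k\,\ell+r_k+r_k^*\,e^{-a}, \tag{3.4}
$$

where $r_k$ and $r_k^*$ are polynomials in $a$ and $1/a$.

The derivative of Eq. (3.2) is $\operatorname{Tr}(V_0^{-1}\partial_pV_p)$ at $p=0$. By the Leibniz rule, the first term of Eq. (3.4) contributes a matrix $TV_0$ to $\partial_pV_p$. Here $T$ is triangular, and its diagonal contains each $\ell(a_l)$ exactly $m_l$ times. Hence

$$
U=\sum_lm_l\,\ell(a_l)+\alpha+\sum_l\beta_l\,e^{-a_l}. \tag{3.5}
$$

The coefficients $\alpha$ and $\beta_l$ are rational functions of the $a$'s, finite when these are distinct and positive. The constant $-N\ln N$ is included in $\alpha$. Their explicit form will not be needed.

### B. From the density to the singular values

Assume (a). By analyticity $\rho_N=\tilde\rho_N$ everywhere, so $U-\tilde U$ is constant by Eq. (3.1).

Take the product of the distinct irreducible factors of $\det(NM_zM_z^\dagger+u)$ and $\det(N\tilde M_z\tilde M_z^\dagger+u)$. Its discriminant in $u$ is a nonzero polynomial. Choose a disk $D$ that avoids the zeros of this discriminant and the eigenvalues of $M$ and $\tilde M$. On $D$ the roots $u=-a_l(z)$ of the product are distinct, negative and real analytic. They have constant multiplicities $m_l,\tilde m_l\ge0$ in the two networks.

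We claim that no $a_l$, and no difference $a_l-a_k$ with $l\ne k$, is constant on $D$. We use the fact that two monic irreducible polynomials sharing a root throughout $D$ are equal, because their resultant vanishes identically.

If $a_l\equiv c$, then $u+c$ is one of the factors, contrary to Lemma B(ii) of Appendix B. If $a_l-a_k\equiv c>0$, then the factors $P_l$ and $P_k$ containing these roots satisfy $P_l(z,u)=P_k(z,u+c)$. This contradicts Lemma B(iii), and the claim follows.

We can therefore choose a line segment in $D$ on which none of these finitely many functions is constant. On it the $a_l$ are algebraic functions of arc length. Subtracting the two versions of Eq. (3.5) gives

$$
\sum_l(m_l-\tilde m_l)\,\ell(a_l)+\alpha+\sum_l\beta_l\,e^{-a_l}=\text{const},
$$

with new algebraic coefficients $\alpha,\beta_l$.

Differentiate along the segment. By Eq. (3.3), the result is a linear relation among $1$ and the $e^{-a_l}$, with algebraic coefficients. By Lemma A(ii) of Appendix A, every coefficient vanishes. In particular,

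$$
\beta_l'-a_l'\beta_l=(m_l-\tilde m_l)\,\frac{a_l'}{a_l}. \tag{3.6}
$$

Lemma A(iii) now gives $m_l=\tilde m_l$. The two determinants thus agree for all $z\in D$ and all $u$. Being polynomials, they agree everywhere. This proves (b).

### C. From the singular values to the density and the response

The law of $J$ is invariant under left and right multiplication by unitary matrices. So $U(z)$ depends only on the singular values of $M_z$, and (b) implies (a).

For large $|z|$, put

$$
T_n(z)=\sum_{k=0}^n(M_z^{-1}J)^kM_z^{-1}.
$$

By the same invariance, $\langle\|T_n(z)\|_F^2\rangle$ depends only on the singular values of $M_z$. It is a convergent power series in $1/z$ and $1/\bar z$.

Since $R(z-A)^{-1}L=(M_z-J)^{-1}$ and $M_z^{-1}=O(1/z)$, the coefficient of $z^{-j-1}$ in $T_n$ is $RA^jL$ for $j\le n$. Comparing coefficients, and letting $n$ be arbitrary, shows that (b) fixes all the numbers

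$$
\big\langle\operatorname{tr}\,RA^jL\,(RA^kL)^\dagger\big\rangle.
$$

Summing them against $t^{j+k}/(j!\,k!)$ gives $\Gamma(t)$. The sum and the average may be interchanged because $\|J\|$ has finite exponential moments. This completes the proof of Theorem 1. ∎

## IV. Derivation of the results for large networks

### A. The density determines $g$

Consider a modular network, and let $s_{\min}(z)$ be the least singular value of $M_z$ over its modules. On $u>-s_{\min}^2$, the function $F(z,u)$ decreases from $+\infty$ to $0$, with $\partial_uF<0$. The equation $F=1$ has a unique solution $u_*(z)$ there. By the implicit function theorem, $u_*$ is real analytic on the whole plane. Moreover,

$$
Q(z,u_*)=0,\qquad P_c(z,u_*)>0,\qquad g^2=\max(u_*,0). \tag{4.1}
$$

It follows that $\varphi$ is continuous. Also $\varphi=\ln|z|^2+O(1)$ at infinity.

The open set $\mathcal S=\{u_*>0\}$ is bounded and contains the eigenvalues of the modules. Outside its closure, $\varphi=\Lambda(z,0)$ is harmonic. On $\mathcal S$, differentiating Eq. (2.5) gives

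$$
\pi\rho=\partial_z\partial_{\bar z}\Lambda+\frac{|\partial_zF|^2}{|\partial_uF|},
\qquad
\partial_z\partial_{\bar z}\Lambda=u\lim_{N\to\infty}\operatorname{tr}\big[EXE^\dagger Y\big], \tag{4.2}
$$

evaluated at $u=u_*$. Here

$$
E=(RL)^{-1},\qquad X=(M_z^\dagger M_z+u)^{-1},\qquad Y=(M_zM_z^\dagger+u)^{-1};
$$

compare Appendix B of Ref. [1]. So $\rho>0$ on $\mathcal S$, and the support of $\rho$ is exactly $\overline{\mathcal S}$.

Now suppose $\rho=\tilde\rho$. Then $\varphi-\tilde\varphi$ is harmonic and bounded, hence constant. The open sets $\mathcal S$ and $\tilde{\mathcal S}$ have the same closure, so they intersect. On their intersection,

$$
u_*-\tilde u_*=\sum_cf_c\ln P_c(z,u_*)-\sum_c\tilde f_c\ln\tilde P_c(z,\tilde u_*)+\text{const}. \tag{4.3}
$$

Both sides are real analytic on $\mathbb C$, so Eq. (4.3) holds everywhere.

On any straight line, the left side is algebraic and the right side is a linear combination of logarithms of algebraic functions. By Lemma A(i), $u_*-\tilde u_*$ is constant on every line, and therefore on the plane. At a boundary point of the common support, both $u_*$ and $\tilde u_*$ vanish. Thus $u_*=\tilde u_*$, which proves Theorem 2(a).

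### B. From $g$ to the response

If $Q$ is irreducible, Eq. (4.1) shows that it is the minimal polynomial of $g^2$ on $\mathcal S$. Write

$$
Q=\Pi-H,\qquad H=\Pi F=\sum_cf_c\,(\partial_uP_c)\,\Pi/P_c. \tag{4.4}
$$

In the terminology of Appendix B, $\Pi$ is admissible of order $d$. By Eq. (2.7), $H$ is balanced of order $d-1$. In particular, $H$ has degree at most $d-1$ in $\bar z$, so $Q$ and $\Pi$ have the same coefficient $\kappa q(z)$ of $\bar z^{\,d}$.

By Lemma B(ii), $\Pi(z,0)=\kappa|q(z)|^2$. Setting $u=0$ in $F=1-Q/\Pi$ gives Eq. (2.9). Together with part (a), this proves Theorem 2(b).

### C. Only finitely many strengths of disorder are exceptional

Replacing $LJR$ by $\sigma LJR$ divides $M_z$ by $\sigma$. Up to a rescaling of $u$ and a constant factor, $Q$ becomes $\Pi-\sigma^2H$. The polynomials $\Pi$ and $H$ are coprime, as one sees by reducing Eq. (4.4) modulo each $P_c$.

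We use the Bertini–Krull theorem in the following form [21].

*Let $\Pi,H$ be coprime complex polynomials in at least two variables. If $\Pi-tH$ is reducible for infinitely many $t$, then $H/\Pi=\phi(G)$, where $G$ is a rational function and $\phi$ is a rational function of one variable of degree at least two.*

It suffices to exclude such a representation $F=\phi(G)$. Suppose one exists, and regard $F$ and $G$ as rational functions of $u$ over the field $\mathbb C(z,\bar z)$.

At $u=\infty$ we have $F\sim1/u$. The value of $G$ there is thus a zero of $\phi$, and so does not depend on $z,\bar z$. After a Möbius change of $G$, we may take this value to be $\infty$. Since the zero of $F$ is simple, the pole of $G$ and the zero of $\phi$ at infinity are both simple. Rescale $G$ by a constant so that $\phi(T)\sim1/T$. Then $G\sim u$, and

$$
G=G_1/G_0,
$$

where $G_1$ and $G_0$ are coprime and monic, of degrees $m\ge1$ and $m-1$ in $u$.

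Every pole of $G$ is a zero of $F$ of the same order, so $G_0$ divides $H$. Likewise, if $c$ is a pole of $\phi$ of order $e$, then $(G_1-cG_0)^e$ divides $\Pi$. Since $\Pi$ has no repeated factor, $e=1$. As $\phi$ has degree at least two, it has two distinct finite poles $c_1$ and $c_2$.

Put $\Pi_i=G_1-c_iG_0$. By Gauss's lemma, $G_0$, $\Pi_1$ and $\Pi_2$ are polynomials in all three variables. The $\Pi_i$ are admissible of order $m$, and $G_0$ is balanced of order $m-1$ by Lemma B(i). Now

$$
\Pi_1-\Pi_2=(c_2-c_1)\,G_0, \tag{4.5}
$$

so $\Pi_1$ and $\Pi_2$ have the same coefficient of $\bar z^{\,m}$. By Lemma B(ii), they agree at $u=0$.

Hence $G_0(z,0)\equiv0$, and so $H(z,0)\equiv0$. This would give $K\equiv0$, whereas $K>0$. The contradiction completes the proof of Theorem 2. ∎

### D. Normal mean connectivity

Choose units in which $\sigma=1$. The functions under the limit in Eq. (2.4) have locally uniformly bounded derivatives of every order on $u>0$. We may therefore differentiate before taking the limit.

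Since $\operatorname{tr}X^2=\operatorname{tr}Y^2$, the second identity in Eq. (4.2), which holds for all $u>0$, gives

$$
\mathcal L\Lambda\equiv\big(\partial_z\partial_{\bar z}+u\,\partial_u^2\big)\Lambda
=-\frac u2\lim_{N\to\infty}\|X-Y\|_F^2\le0. \tag{4.6}
$$

Equality holds for normal $M$. The operator $\mathcal L$ is elliptic on $u>0$.

For $t>0$, the sets $\{g^2<t\}=\{F(\cdot,t)<1\}$ and $\{g^2>t\}=\{F(\cdot,t)>1\}$ are open. So $g$ is continuous. Also $g^2\le1$, because $F\le1/u$.

Since $0\le F\le1$ for $u>g^2$, the continuous function $\Lambda(z,g^2+\epsilon)-g^2$ is within $\epsilon$ of $\varphi$. Hence $\varphi$ is continuous. Finally, the bound on $\|M\|$ gives

$$
\Lambda(z,u)-\ln(|z|^2+u)\to0\qquad\text{as }|z|^2+u\to\infty. \tag{4.7}
$$

If $\rho=\tilde\rho$, then $\varphi-\tilde\varphi$ is harmonic and tends to zero at infinity. So $\varphi=\tilde\varphi$.

Put $h=\tilde\Lambda-\Lambda$ on the connected open set $\Omega=\{(z,u):u>g(z)^2\}$. Since $\tilde M$ is normal, $\mathcal Lh\ge0$. By Eq. (2.5), on $\Omega$ we have

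$$
\tilde\Lambda(z,u)\le\varphi(z)+u=\Lambda(z,g^2)+u-g^2\le\Lambda(z,u)+u-g^2.
$$

Thus $h\le u-g^2$, and this bound vanishes on the boundary of $\Omega$. By Eq. (4.7), $h\to0$ at infinity. A positive supremum of $h$ would therefore be attained inside $\Omega$. The strong maximum principle would then make $h$ a positive constant, which is impossible. Hence

$$
\tilde\Lambda\le\Lambda\quad\text{on }\Omega. \tag{4.8}
$$

Suppose $K(z)\le1$, so that $g(z)=0$. For all $u>0$,

$$
\tilde\Lambda(z,u)-u\le\Lambda(z,u)-u<\varphi(z)=\tilde\varphi(z).
$$

So $\tilde g(z)=0$ as well, and $\tilde\Lambda(z,0)=\Lambda(z,0)$. Comparing derivatives at $u=0^+$ in Eq. (4.8) gives $\tilde K(z)\le K(z)$.

If $M$ is also normal, we may exchange the two networks. Then $\Lambda=\tilde\Lambda$ for $u>1$. In this case

$$
\Lambda(z,u)=\int\ln(|z-\lambda|^2+u)\,d\nu(\lambda),
$$

where $\nu$ is the limiting eigenvalue distribution of $M$. By analyticity in $u$, the equality extends to all $u>0$. Letting $u\to0$ shows that $\nu$ and $\tilde\nu$ have the same logarithmic potential, so they coincide. This proves Theorem 3. ∎

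## V. Calculations for the specific examples

In this section $v=\sigma^2u$.

### A. Feedforward chains of length 2

Consider any single module $M_0$ of size $n$, with iid disorder. In the variables $z$, $\bar z$ and $p=v+z\bar z$, its determinant is proportional to

$$
P=\det\big(p-zM_0^\dagger-\bar zM_0+M_0M_0^\dagger\big).
$$

The top-degree part of $P$, and also of $P-(\sigma^2/n)\,\partial_pP$, is the form $\det(p-zM_0^\dagger-\bar zM_0)$. If this form is irreducible, so are both polynomials. The second is then proportional to $Q$, and the network is regular for every $\sigma$.

For the chain of length 2 the form is $p^2-|w|^2z\bar z$, which is irreducible. Also $P=(v+x)^2+|w|^2v$, which gives Eq. (2.10).

### B. The two networks with the same density

For the module (2.11), the Cauchy–Binet formula gives

$$
P\equiv\sigma^6\det(M_zM_z^\dagger+u)
=\prod_{i=1}^3(v+e_ix)+v\big[b_1(v+e_3x)+b_2(v+e_1x)+b_1b_2\big].
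$$

Moreover $F=(\sigma^2/3)\,\partial_vP/P$. For the two sets of parameters,

$$
\begin{aligned}
P&=(v+14x)(v+27x)(v+64x)+v(3v+92x+2),\\
\tilde P&=(v+24x)\big[(v+14x)(v+144x)+10v\big].
\end{aligned}
$$

Expanding shows that

$$
2P-\tilde P=v\,(v+14x-2)^2. \tag{5.1}
$$

On the line $v=2-14x$ one finds

$$
\tilde P=48(1+5x)^2,\qquad \partial_v\tilde P=52(1+5x)^2.
$$

By Eq. (5.1), $2P$ has the same value and the same $v$-derivative on this line. So for $\sigma^2=36/13$, both networks satisfy $F=1$ there. Both $K$ and $\tilde K$ decrease in $x$. It follows that $\sigma^2g^2=\max(2-14x,0)$ for both networks.

Up to constants, both potentials equal

$$
\varphi=\tfrac23\ln(1+5x)+\tfrac{91}{18}\,x
$$

for $x<1/7$, and both equal $\ln x$ for $x>1/7$. Applying $\pi\rho=\partial_x(x\,\partial_x\varphi)$ gives Eq. (2.12). As a check, the total mass is $x\,\partial_x\varphi$ at $x=1/7$, which is $\tfrac5{18}+\tfrac{13}{18}=1$.

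At $v=0$ we have $2P=\tilde P=48384\,x^3$. Differentiating Eq. (5.1) there gives

$$
K-\tilde K=\frac{12}{13}\cdot\frac{(14x-2)^2}{48384\,x^3},
$$

which is Eq. (2.13).

### C. Normal structure uniform on a disk

Let $v>0$. The average of $\ln(|z-\lambda|^2+v)$ over the circle $|\lambda|^2=y$ is $\ln\eta$, where $\eta$ is the larger root of

$$
(\eta-x)(\eta-y)=v\,\eta. \tag{5.2}
$$

Implicit differentiation gives

$$
\partial_v\ln\eta=\partial_y\ln\frac{\eta}{\eta-y},\qquad
\partial_x\ln\eta=\partial_y\frac y\eta.
$$

Averaging over $0<y<b^2$, we obtain

$$
F=\frac{\sigma^2}{b^2}\ln\frac{\eta}{\eta-b^2},\qquad \partial_x\Lambda=\frac1\eta, \tag{5.3}
$$

with $\eta$ now evaluated at $y=b^2$.

The equation $F=1$ reads $\eta=r_0^2$. By Eq. (5.2), it has a solution $v>0$ exactly when $x<r_0^2$. There $\partial_x\varphi=1/r_0^2$, so $\rho=1/(\pi r_0^2)$. For $x\ge r_0^2$ and $v\to0$ we have $\eta\to x$, which gives the expression for $K$ in Eq. (2.14).

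## VI. Conclusions

Disorder records the nonnormal structure of a network in its eigenvalues. At finite size and with complex Gaussian disorder, the mean density is equivalent to the singular values of $M_z$, and these fix the direction-averaged response. For regular modular networks, the response can still be recovered from the limiting density, which is what a single large sample approximates. For unrestricted structure, the limit loses this information.

These are uniqueness results. Their proofs use analytic continuation, and they give no error bound for estimating the response from finitely many eigenvalues. They also do not address inputs tuned to a particular realization of $J$.

Two questions remain open. Our exceptional pair has a nontrivial $L$, and we do not know whether regularity can be dropped from Theorem 2(b) for iid disorder. We also do not know whether Theorem 1 holds for real Gaussian $J$, where the invariance used in Sec. III is unavailable for complex $z$.

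## Appendix A: Three facts about algebraic functions

Here an algebraic function is an analytic function on an interval that is algebraic over $\mathbb C(r)$, where $r$ is the variable. The following facts are classical in Liouville's theory of integration [22].

**Lemma A.** *Let $a$, $b_j$, $\alpha_j$, $\beta$ and $\beta_j$ be algebraic functions, and let $c$, $c_j$ be constants.*

*(i) If the $\alpha_j$ do not vanish and $\beta=\sum_jc_j\ln\alpha_j+c$, then $\beta$ is constant.*

*(ii) If no two of the $b_j$ differ by a constant and $\sum_j\beta_je^{b_j}=0$, then every $\beta_j$ is zero.*

*(iii) If $a$ is not constant and $\beta'-a'\beta=c\,a'/a$, then $c=0$.*

*Proof.* Finitely many algebraic functions extend to meromorphic functions on one compact Riemann surface. Rational identities among them and their differentials hold on that whole surface.

(i) The differential $d\beta=\sum_jc_j\,d\alpha_j/\alpha_j$ has at most simple poles. A nonconstant $\beta$ would have a pole, and $d\beta$ would have a pole of order at least two there.

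(ii) We use induction on the number of nonzero terms; one term is impossible. Shrink the interval so that none of these terms vanishes. Divide by the first term and differentiate. This gives a shorter relation, whose coefficients vanish by induction. So each $(\beta_j/\beta_1)e^{b_j-b_1}$ is a nonzero constant. By (i), $b_j-b_1$ is constant, a contradiction.

(iii) Consider $d\beta-\beta\,da=c\,da/a$ at a zero of $a$ on the surface. If $c\ne0$, the right side has a simple pole there. The left side is regular if $\beta$ is regular, and otherwise has a pole of order at least two. ∎

## Appendix B: Factors of $\det(M_zM_z^\dagger+u)$

Call a polynomial *balanced of order $m$* if it is monic of degree $m$ in $u$, and its total degrees in $(z,u)$ and in $(\bar z,u)$ are both $m$.

Call a monic polynomial *admissible* if it divides $\det(M_zM_z^\dagger+u)$ for some $M,L,R$ of some size. Its order is its degree in $u$. Taking direct sums shows that products of admissible polynomials are admissible.

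**Lemma B.**

*(i) Monic factors of balanced polynomials are balanced. Admissible polynomials are balanced.*

*(ii) If $P$ is admissible of order $m$, then $P(z,0)=\kappa|q(z)|^2$, where $\kappa>0$ and $q(z)=z^m+\cdots$. The coefficient of $\bar z^{\,m}$ in $P(z,u)$ is $\kappa q(z)$, and it determines $P(z,0)$.*

*(iii) If $P$ is admissible of order $m\ge1$ and $c>0$, then $P(z,u+c)$ is not admissible.*

*Proof.* (i) Each of the two total degrees is additive under products and is at least the degree in $u$. This proves the first claim. Every entry of $M_zM_z^\dagger+u$ has degree at most one in each pair of variables. The determinant is therefore balanced, and so are its monic factors.

(ii) Let the matrices have size $n$, and let $\chi$ be the characteristic polynomial of $M$. At $u=0$ the determinant equals $|\det RL|^{-2}|\chi(z)|^2$. By unique factorization,

$$
P(z,0)=\kappa\,q(z)\,q_1(\bar z),
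$$

where $q$ and $q_1$ have leading coefficient one. By (i), their degrees are at most $m$, and the corresponding degrees for the complementary factor are at most $n-m$. The degrees add up to $n$, so both equal $m$.

For each $z\in\mathbb C$, the roots of $P$ in $u$ are real and nonpositive. Thus $P(z,0)\ge0$, which forces $q_1(\bar z)=\overline{q(z)}$ and $\kappa>0$. Since $P$ is balanced, its coefficient of $\bar z^{\,m}$ does not involve $u$, and so equals $\kappa q(z)$.

(iii) The polynomials $P(z,u)$ and $P(z,u+c)$ have the same coefficient of $\bar z^{\,m}$. If both were admissible, (ii) would give $P(z,0)=P(z,c)$. But $P$ has only nonpositive roots, so it is strictly increasing on $u\ge0$. ∎
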